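# Variance reduction without second moments for hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods for finite-sum variational inequalities (VIs) are given a sampling distribution that controls the second moment of the sampled operator. We show that, for monotone summands, a first-moment bound suffices and the distribution can be learned. Our main result is a randomized splitting method for $n$ arbitrary maximally monotone operators. If a solution has norm at most $R$ and multipliers whose norms add up to at most $M$, the method reaches residual $\varepsilon$ with $\tilde O(n\kappa^{2/3}+\sqrt n\,\kappa)$ resolvent evaluations, where $\kappa=MR/\varepsilon$. For two-level VIs on a compact Euclidean domain, both gaps drop below $\varepsilon$ after $\tilde O(n\varepsilon^{-4/3}+\sqrt n\,\varepsilon^{-2})$ calls, without Lipschitz continuity or sharpness. In high dimension this is optimal, up to logarithms, among all randomized algorithms. If only values of the monotone summands are available and they are Lipschitz in first moment, we obtain $\tilde O(n\varepsilon^{-4/3}+n^{2/3}\varepsilon^{-2})$, which is optimal in the same sense for $n\ge\varepsilon^{-2}$.

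## 1 Introduction

A hierarchical VI selects an equilibrium of one monotone problem by means of a second one. Dvurechensky, Ebner, Schnebel, Shtern and Staudigl [1] brought variance reduction to this model. Their methods, like those for a single level, need a distribution under which the sampled operator has a controlled second moment. We ask how much of the gain survives when no such distribution is supplied, and possibly no fixed one exists.

Let $\mathcal X$ be a finite-dimensional Euclidean space. The problem is
$$\text{find }x^*\in\mathcal S_2\triangleq\operatorname{zer}(F_2+\partial g_2)\ \text{ with }\ \langle F_1(x^*),x-x^*\rangle+g_1(x)-g_1(x^*)\ge0\quad\forall x\in\mathcal S_2.\tag{P}$$
Here $F_i=\sum_{a=1}^nF_i^a$ is monotone, $g_i$ is convex, and $\mathcal K\triangleq\operatorname{dom}g_2$ has diameter at most $D$.

Our question comes from the two oracle assumptions of [1]. Drawing index $a$ with probability $Q_a$ gives the estimator $F_i^a/Q_a$. Assumption 4 of [1] bounds the first moment of its increments, although the analysis there uses the second. Imposed on each level, and for any $Q$ of full support, this bound reads
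$$\sum_{a}\|F_i^a(x)-F_i^a(y)\|\le L_i\|x-y\|\qquad\forall x,y\in\mathcal X.\tag{L}$$
Assumption 6 of [1] bounds the second moment, but lets the distribution $Q_{x,y}$ depend on the two points. By Cauchy–Schwarz, the best choice is proportional to $\|F_i^a(x)-F_i^a(y)\|$, and it leads to the inequality in (L) again. So (L) says that a good distribution exists for every pair of points. Computing it, however, takes a full pass over the summands.

Our main results need only a consequence of (L) that involves no modulus of continuity:
$$\sum_{a}\|F_i^a(x)-F_i^a(y)\|\le L_iD\qquad\forall x,y\in\mathcal K.\tag{M}$$

*Example 1.1 (kinks at unknown places).* Smoothed hinge losses and congestion costs give summands $b_a\varphi_a(\langle b_a,x\rangle)$, with $\varphi_a$ nondecreasing and steep on a short interval. Their resolvents require solving one scalar equation. A model case on the line is $F^a(x)=\min\{(x-a/n)_+,1/n\}$. It satisfies (L) with constant $1$, but every fixed $Q$ has mean-square Lipschitz constant at least $\sqrt n$. This cancels the usual gain from variance reduction.

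*Example 1.2 (many constraints).* Let $0=F(x^*)+\sum_au_a^*$, where $F$ is monotone and $u_a^*$ is normal at $x^*$ to a closed convex set $\mathcal C_a$. If each $\mathcal C_a$ contains the ball of radius $r$ about $0$, then
$$r\sum_a\|u_a^*\|\le\sum_a\langle u_a^*,x^*\rangle\le\|F(0)\|\,\|x^*\|.$$
Thus Slater's condition bounds the first moment of the multipliers, independently of $n$. It does not tell us which constraints to sample.

### 1.1 Related works

**Finite sums.** Given a suitable distribution, single-level VIs can be solved with $O(n+\sqrt n/\varepsilon)$ calls [3]. Point-dependent distributions go back to [4], where the structure of a matrix game makes them computable. Lower bounds for linear-span methods appear in [5, 6], and adaptive sampling for smooth convex losses in [7]. Randomized proximal methods include [8, 9, 10]. Woodworth and Srebro [11] treat proximal oracles for convex summands with a common Lipschitz constant.

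The closest earlier result is due to Carmon, Jambulapati, Jin and Sidford [12]. They minimize the maximum of $n$ convex Lipschitz losses with $O(1/\varepsilon)$-Lipschitz gradients in $\tilde O(n\varepsilon^{-2/3}+\sqrt n/\varepsilon)$ calls, and they prove a lower bound of order $n\varepsilon^{-2/3}$. Their method accelerates minimization over small balls. A monotone inclusion has no objective to accelerate, and we reach these exponents by another mechanism.

**Hierarchical VIs.** Regularized extragradient methods need $O(n\varepsilon^{-2})$ calls [13, 14], and the stochastic method of [15] needs $O(\varepsilon^{-4})$ samples of bounded variance. The iteration bound $O(\varepsilon^{-3})$ of [1] was improved in [2] to $O(n+\sqrt n\,\varepsilon^{-2})$ calls, given $Q_{x,y}$ and weak sharpness of order below two.

**Borrowed tools.** We use the primal-dual viewpoint of projective splitting [16], relative-error tests as in [17], and the hyperbolic kernel of [18]. As in [12], sampling weights are refreshed when the iterate leaves a small ball. Our lower bounds use chains with hidden directions [11], random placement of the links [12], and the isolation of the last discovered link [19].

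### 1.2 Outline of results and comparison

The table gives the number of calls that bring both gaps of (P) below $\varepsilon$ when no distribution is supplied. The tilde hides logarithmic factors.

| Oracle | Summands | Condition | Complexity |
|---|---|---|---|
| values and resolvents | monotone | (M) or (L) | $\tilde\Theta(n\varepsilon^{-4/3}+\sqrt n\,\varepsilon^{-2})$ |
| values | monotone | (L) | $\tilde O(n\varepsilon^{-4/3}+n^{2/3}\varepsilon^{-2})$, tight for $n\ge\varepsilon^{-2}$ |
| values | only the sums are monotone | (L) | $\tilde\Theta(n\varepsilon^{-2})$ |

The upper bounds are Theorems 2.4 and 3.3 and, in the last row, that of extragradient. The lower bounds are in Theorem 4.1. They hold for $n\ge100$ and sufficiently large dimension.

To our knowledge, nothing better than $O(n\varepsilon^{-2})$ was known under (L) alone. With resolvents, we recover the full factor $\sqrt n$, up to logarithms, once $\varepsilon\le n^{-3/4}$. The underlying Theorem 2.3 covers arbitrary maximally monotone operators, such as the normal cones of Example 1.2.

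Unlike [1, 2], we treat only Euclidean geometry and, for (P), compact domains. Since we assume no sharpness, we bound the optimality gap only from above. In the second row, the case $n<\varepsilon^{-2}$ is not settled.

## 2 Resolvent Setup

### 2.1 Preliminaries

Write $J_A=(I+A)^{-1}$ and $H_i(x,y)=\langle F_i(y),x-y\rangle+g_i(x)-g_i(y)$.

**Assumption 1.**

1. The functions $g_1,g_2$ are proper, convex and lower semicontinuous.
2. The set $\mathcal K\subseteq\operatorname{dom}g_1$ is compact, contains $0$, and has diameter at most $D$.
3. We have $H_1\ge-B$ on $\mathcal K\times\mathcal K$.
4. The summands $F_i^a:\mathcal X\to\mathcal X$ are continuous, and $F_1,F_2$ are monotone.

**Assumption 2.** Every summand $F_i^a$ is monotone on $\mathcal X$.

The positive bounds $D,B,L_1,L_2$ are known. A *call* returns one value $F_i^a(x)$, one resolvent $J_{\rho F_i^a}(x)$, or one proximal point of a positive combination of $g_1$ and $g_2$.

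**Gap functions.** Following [1], we use
$$\Theta_{\rm Opt}(x)=\sup_{y\in\mathcal S_2}H_1(x,y),\qquad\Theta_{\rm Feas}(x)=\sup_{y\in\mathcal K}H_2(x,y).$$
A point of $\mathcal K$ is an *$(\varepsilon_1,\varepsilon_2)$-solution* if $\Theta_{\rm Opt}\le\varepsilon_1$ and $\Theta_{\rm Feas}\le\varepsilon_2$. For $0<\varepsilon_1\le B$ and $\varepsilon_2>0$, put
$$\kappa_P=2+\frac{L_1D^2}{\varepsilon_1}+\frac{2BL_2D^2}{\varepsilon_1\varepsilon_2}.$$

**The splitting problem.** Let $A_1,\dots,A_n$ be maximally monotone, possibly set-valued. Suppose that, for known $R,M>0$, there are $x^*$ and $u_a^*\in A_a(x^*)$ with
$$\sum_au_a^*=0,\qquad\|x^*\|\le R,\qquad\sum_a\|u_a^*\|\le M.\tag{2.1}$$
We measure a family of pairs $(y_a,v_a)$ with $v_a\in A_a(y_a)$ by the computable residual
$$\operatorname{Res}=R\Big\|\sum_av_a\Big\|+M\max_a\|y_a-y_1\|+\Big[\sum_a\langle v_a,y_a-y_1\rangle\Big]_+.$$
Its terms measure stationarity, consensus and complementarity. Replacing $A_a$ by $A_a(R\,\cdot)/M$, we may assume $R=M=1$.

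### 2.2 Splitting with learned sampling probabilities

Given $\kappa\ge2$, choose $1\le\lambda\le\min\{\kappa^{1/3},\sqrt n\}$ and put $\Lambda=1+\log(3\lambda^2)$. Choose $K\ge32\Lambda$ and set
$$\gamma=\frac1{24},\qquad\mu=\frac1{16K\kappa},\qquad S=2\sqrt{nK}+\frac{2n}\lambda,\qquad\alpha=\frac{\gamma\mu}{3S}.$$
A last parameter $\nu\in\{0,\mu\}$ regularizes the multipliers. Define
$$\phi(\theta)=\lambda^{-2}(\cosh\|\theta\|-1),\qquad q(\theta)=\lambda^{-2}\cosh\|\theta\|.$$
The method stores an iterate $x$, a snapshot $w$, and vectors $\theta_1,\dots,\theta_n$. They determine multipliers $u_a=\nabla\phi(\theta_a)$, numbers $q_a=q(\theta_a)$, and weights
$$s_a=\max\Big\{\sqrt{q_a},\ \tfrac14\|J_{\lambda A_a}(\hat p_a+\lambda u_a)-\hat p_a\|\Big\},\qquad\hat p_a=w-\nu\theta_a.\tag{2.2}$$

> **Algorithm 1.** Start from $x=w=0$ and $\theta_a=0$, compute the weights, and repeat:
>
> 1. If $\|x-w\|>1/\lambda$, and otherwise with probability $\alpha$, replace both $x$ and $w$ by $(x+w)/2$ and recompute all weights.
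> 2. Put $d=\mu x+\sum_au_a$, $\ s_0=\lambda\|d\|$, $\ \tau=\gamma/\sum_{a=0}^ns_a$, and $y=x-\tau d$.
> 3. Draw $a\in\{0,\dots,n\}$ with probability $\tau s_a/\gamma$. If $a=0$, set $x\leftarrow y$. Otherwise put $\rho=1/s_a$, $\ p=y-\nu\theta_a$, and
> $$e=J_{\rho A_a}(p+\rho u_a)-p,\qquad v=-e.\tag{2.3}$$
> Then set $x\leftarrow y-\gamma v$ and $\theta_a\leftarrow\theta_a-\gamma\rho e$, and recompute $s_a$.

Two features drive the analysis. The kernel lets the weight of an important summand grow geometrically, so that only $\sum_a\|u_a^*\|$ enters the bounds. Step 1 moves the iterate as well as the snapshot, which releases enough energy to pay for the full pass.

### 2.3 Analysis

Let $\phi^*$ be the convex conjugate of $\phi$, and put $h(x,u)=\frac12\|x\|^2+\sum_a\phi^*(u_a)$. Call $(x^\circ,\theta^\circ)$ a *reference point* if $u_a^\circ=\nabla\phi(\theta_a^\circ)$ and $p_a^\circ=x^\circ-\nu\theta_a^\circ$ satisfy
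$$\mu x^\circ+\sum_au_a^\circ=0,\qquad u_a^\circ\in A_a(p_a^\circ),\qquad h(x^\circ,u^\circ)\le\Lambda.\tag{2.4}$$

**Lemma 2.1.** *If (2.1) holds with $R=M=1$ and $\nu=\mu$, then a reference point exists.*

With $\mathcal B_a=\phi(\theta_a)-\phi(\theta_a^\circ)-\langle u_a^\circ,\theta_a-\theta_a^\circ\rangle$, define the energy
$$\mathcal E=\tfrac12\|x-x^\circ\|^2+\tfrac12\|w-x^\circ\|^2+\sum_a\mathcal B_a.$$
A prime marks values after step 1, and a plus marks values after step 3. By the parallelogram law, an averaging in step 1 lowers $\mathcal E$ by exactly $\frac14\|x-w\|^2$.

**Lemma 2.2.** *Fix a reference point. If $\mathcal E'\le K$, then, conditionally on the history up to and including step 1,*
$$\mathbb E[\mathcal E^+]\le\mathcal E'-\frac\alpha2\Big(\|x'-x^\circ\|^2+\frac\nu\mu\sum_a\mathcal B_a\Big).\tag{2.5}$$

**Theorem 2.3.** *Let $A_1,\dots,A_n$ be maximally monotone and satisfy (2.1), and let $\kappa=MR/\varepsilon\ge2$. Repeated runs of Algorithm 1 return, with probability one, pairs $(y_a,v_a)$ with $v_a\in A_a(y_a)$ and $\operatorname{Res}\le\varepsilon$. The expected number of resolvent evaluations is*
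$$O\big((n\kappa^{2/3}+\sqrt n\,\kappa)\log^3(n\kappa)\big).$$

A constant Tikhonov parameter carries this over to (P).

**Theorem 2.4.** *Under Assumptions 1 and 2 and condition (M), an $(\varepsilon_1,\varepsilon_2)$-solution of (P) can be found, with probability one, using $\tilde O(n\kappa_P^{2/3}+\sqrt n\,\kappa_P)$ calls in expectation.*

The proofs are in Appendix B.

## 3 Forward Setup

We now assume (L) and give up the resolvents of the summands. In the splitting problem, $A_1$ keeps its resolvent, since it will contain the functions $g_i$. The other operators are single-valued and monotone on $\mathcal X$, with
$$A_a(0)=0\quad(a\ge2),\qquad\sum_{a\ge2}\|A_a(x)-A_a(y)\|\le\|x-y\|\quad\forall x,y.\tag{3.1}$$
Fix $\nu=0$ and a tolerance $0<\eta\le1/\lambda$.

> **Algorithm 2.** Run Algorithm 1 with two changes for the indices $a\ge2$.
>
> - Replace (2.2) by $s_a=(q_a+\|A_a(w)\|)^{1/2}$.
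> - Replace (2.3) by the following routine, where $W(z)=\rho(A_a(y+z)-u_a)$. For $m=2,4,8,\dots$, compute $z_1=0$ and $z_{t+1}=z_t-(W(z_t)+z_t)/m$. Let $e$ and $v$ be the averages of $z_t$ and $W(z_t)$ over $1\le t\le m$. Stop at the first $m$ with
> $$\frac1m\sum_{t=1}^m\langle W(z_t),z_t\rangle+\tfrac18(\|e\|^2+\|v\|^2)\le\eta^2.\tag{3.2}$$

### 3.1 Analysis

The routine is slow on summands that are steep near $y$. Each summand is evaluated at its own points, so (3.1) does not directly limit the number of steep ones. Together with monotonicity, it does.

**Lemma 3.1.** *Let $V^1,\dots,V^k:\mathcal X\to\mathcal X$ be monotone with $\sum_a\|V^a(x)-V^a(x')\|\le\|x-x'\|$ for all $x,x'$. Then, for every $y$ and $r>0$,*
$$\sum_{a=1}^k\ \max_{\|z\|\le r}\|V^a(y+z)-V^a(y)\|\le48\,k^{2/3}r.$$

**Lemma 3.2.** *Assume (3.1), fix a reference point, and let $\mathcal E'\le K$. Then Algorithm 2 satisfies (2.5) with $\eta^2$ added on the right. If $\lambda\le n^{1/3}$, step 3 makes $O(\log(\lambda K/\eta))$ evaluations in conditional expectation.*

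**Theorem 3.3.** *Under Assumptions 1 and 2 and condition (L), an $(\varepsilon_1,\varepsilon_2)$-solution of (P) can be found, with probability one, using $\tilde O(n\kappa_P^{2/3}+n^{2/3}\kappa_P)$ calls in expectation. No resolvent of a summand is used.*

Up to logarithms, this improves on extragradient by the factor $\min\{n,\kappa_P\}^{1/3}$. The proofs are in Appendix C.

## 4 Lower Bounds

The algorithms in this section may query arbitrary points and need not stay in the span of earlier answers. We normalize $D=B=L_1=L_2=1$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge100$ and $0<\varepsilon_2\le\varepsilon_1\le c$. Suppose a randomized algorithm returns a point of $\mathcal K$ with $\mathbb E\Theta_{\rm Opt}\le\varepsilon_1$ and $\mathbb E\Theta_{\rm Feas}\le\varepsilon_2$ on every instance, in every dimension, of one of the classes below. Then its worst-case expected number of calls is at least:*

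1. *$c(n\kappa_P^{2/3}+\sqrt n\,\kappa_P)$ under Assumptions 1, 2 and (L), even if resolvents are allowed;*
2. *$c\sqrt n\,\kappa_P$, provided $\sqrt n\le c\kappa_P$, on the subclass of case 1 where $n\sum_a\|F_i^a(x)-F_i^a(y)\|^2\le\|x-y\|^2$ for all $x,y$;*
3. *$cn\kappa_P/\log\kappa_P$ under Assumption 1 and (L), if resolvents of summands are not allowed.*

The proof is in Appendix D.

*Remark 4.2.* For these tolerances, case 1 shows that Theorem 2.4 is optimal up to logarithms. Hence so is Theorem 2.3, from which it is derived, and so is Theorem 3.3 when $\kappa_P\le n$. By case 2, the term $\sqrt n\,\kappa_P$ remains even when uniform sampling is known to control the second moment. Case 3 shows that Theorem 3.3 fails without Assumption 2. We make no claim about the smaller class of weakly sharp problems.

## Appendix A. Tools

We use the maximal inequality $\mathbb P(\sup_kZ_k>K)\le\mathbb EZ_0/K$ for nonnegative supermartingales. We also use the following facts from [20].

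- If $T$ is maximally monotone, then $J_T$ and $I-J_T$ are nonexpansive.
- Adding a continuous monotone map on $\mathcal X$ preserves maximal monotonicity.
- A maximally monotone $T$ is onto if its domain is bounded, or if $\inf\|T(z)\|\to\infty$ as $\|z\|\to\infty$.

**Lemma A.1.** *Let $A$ be maximally monotone and $r_\rho(p,u)=\|J_{\rho A}(p+\rho u)-p\|$. Then $r_\rho$ is $1$-Lipschitz in $p$ and $\rho$-Lipschitz in $u$. For $0<\rho\le\lambda$ we have $\frac\rho\lambda r_\lambda\le r_\rho\le r_\lambda$.*

*Proof.* Put $T=A-u$, so that $r_\rho=\|b_\rho\|$ with $b_\rho=p-J_{\rho T}(p)$. The Lipschitz claims follow from nonexpansiveness. Monotonicity of $T$ gives $\langle b_\rho/\rho-b_\lambda/\lambda,\,b_\lambda-b_\rho\rangle\ge0$. By Cauchy–Schwarz, $(r_\rho/\rho-r_\lambda/\lambda)(r_\lambda-r_\rho)\ge0$, which is the last claim. ∎

**Lemma A.2.** *Let $u=\nabla\phi(\theta)$.*

1. *$\|u\|\le q(\theta)$, $\ \lambda^{-2}I\preceq\nabla^2\phi(\theta)\preceq q(\theta)I$, and $q(\theta+z)\le3q(\theta)$ for $\|z\|\le1$.*
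2. *$\phi(\theta)\le\phi^*(u)\le\|u\|\operatorname{arsinh}(\lambda^2\|u\|)$. In particular, $h\le\Lambda$ whenever $\|x\|\le1$ and $\sum_a\|u_a\|\le1$.*
3. *$q_a\le2\mathcal B_a+2q(\theta_a^\circ)$.*

*Proof.* Let $t=\|\theta\|$. Then $\lambda^2\|u\|=\sinh t$, and the eigenvalues of $\lambda^2\nabla^2\phi$ are $\cosh t$ and $(\sinh t)/t$. Together with $\cosh(t+1)\le3\cosh t$, this gives part 1.

Part 2 follows from $\lambda^2\phi^*(u)=t\sinh t-(\cosh t-1)$, from $t\sinh t\ge2(\cosh t-1)$, and from $\operatorname{arsinh}\lambda^2\le\log(3\lambda^2)$.

For part 3, let $t=\|\theta_a\|$ and $s=\|\theta_a^\circ\|$. Then $\lambda^2\mathcal B_a\ge\cosh t-\cosh s-(t-s)\sinh s$. It remains to note that $2(t-s)\sinh s\le\cosh t$. This is trivial for $t\le s$, and otherwise follows from $\cosh t\ge\exp(t-s)\sinh s$. ∎

## Appendix B. Proofs of Section 2

### B.1 Proof of Lemma 2.1

The operator $\mathcal A(x,u)=\big(\sum_au_a,\,(A_a^{-1}(u_a)-x)_a\big)$ is maximally monotone and has the zero $z^*=(x^*,u^*)$. The function $h$ is convex and $C^1$, and it grows superlinearly. Every $\xi\in(\mathcal A+\mu\nabla h)(z)$ satisfies
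$$\langle\xi,z-z^*\rangle\ge\mu\big(h(z)-h(z^*)\big).$$
Hence $\mathcal A+\mu\nabla h$ is onto, and its zero $(x^\circ,u^\circ)$ satisfies $h(x^\circ,u^\circ)\le h(z^*)\le\Lambda$. With $\theta_a^\circ=\nabla\phi^*(u_a^\circ)$, this is (2.4). ∎

### B.2 Proof of Lemma 2.2

We drop the primes, so that $\mathcal E\le K$. Write $\Delta\theta_a=\theta_a-\theta_a^\circ$ and $\Delta u_a=u_a-u_a^\circ$. Note that $\Lambda\ge2$, $K\ge64$ and $S\ge18$.

**A priori bounds.** By (2.4) and Lemma A.2, $\sum_a\phi(\theta_a^\circ)\le\Lambda$. Also, the initial value of $\mathcal B_a$ is $\phi^*(u_a^\circ)$. Therefore
$$\|x^\circ\|\le\Lambda,\qquad\|\theta_a^\circ\|\le2\Lambda,\qquad q(\theta_a^\circ)\le1+\Lambda,\qquad\mathcal E_0\le2\Lambda,\tag{B.1}$$
where $\mathcal E_0$ is the initial energy. Lemma A.2 and $\mathcal E\le K$ then give
$$q_a\le3K,\quad\sum_aq_a\le3K+\frac{2n}{\lambda^2},\quad\|w\|\le K,\quad\|\Delta u_a\|\le4K,\quad\|\Delta\theta_a\|\le\lambda\sqrt{2\mathcal E}.\tag{B.2}$$
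Step 1 and $\tau\|d\|\le\gamma/\lambda$ ensure $\|y-w\|\le2/\lambda$. Moreover, $s_a\ge1/\lambda$ for $a\ge1$.

**Three properties of step 3.** For $a\ge1$, let $(e,v)$ be the pair computed if $a$ is drawn. We claim the following, with $\eta=0$.

**(a)** Whenever $\omega\in\rho(A_a(p+z)-u_a)$,
$$\langle v,z\rangle+\langle\omega,e\rangle+\tfrac18(\|e\|^2+\|v\|^2)\le\langle\omega,z\rangle+\eta^2.$$

**(b)** $\sqrt{q_a}\le s_a\le2\lambda K$ and $\|e\|\le24s_a$.

**(c)** The indices $a\ge1$ with $\|e\|<2/\lambda$ have total weight at most $S$.

Since $v=-e\in\rho(A_a(p+e)-u_a)$, property (a) follows from $\langle v-\omega,e-z\rangle\ge0$.

For (b), we have $r_\lambda(p_a^\circ,u_a^\circ)=0$. Lemma A.1 and (B.2) give $r_\lambda(\hat p_a,u_a)\le K+4\lambda K$, so $s_a\le2\lambda K$. Also $\|e\|\le r_\lambda(p,u_a)\le4s_a+2/\lambda\le6s_a$.

For (c), suppose $s_a>\sqrt{q_a}$. Then $r_\lambda(p,u_a)\ge4s_a-2/\lambda\ge2s_a$, and Lemma A.1 gives $\|e\|\ge2\rho s_a/\lambda=2/\lambda$. The remaining indices have total weight at most $(n\sum_aq_a)^{1/2}\le S$.

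The rest of the proof uses step 3 only through (a)–(c). We keep $\eta$ for later use.

**Step 2.** By (2.4), $d=\mu(x-x^\circ)+\sum_a\Delta u_a$. We have
$$\tfrac12\|y-x^\circ\|^2-\tfrac12\|x-x^\circ\|^2=-\tau\langle d,y-x^\circ\rangle-\tfrac12\tau^2\|d\|^2.$$
Use $2\langle x-x^\circ,y-x^\circ\rangle\ge\|x-x^\circ\|^2-\tau^2\|d\|^2$ and $\tau\mu\le\frac12$. It follows that moving from $x$ to $y$ changes the energy by at most
$$-\tau\sum_a\langle\Delta u_a,y-x^\circ\rangle-\frac{\tau\mu}2\|x-x^\circ\|^2-\frac14\tau^2\|d\|^2.\tag{B.3}$$

**Step 3.** Suppose $a\ge1$ is drawn. Property (a) applies to $z=x^\circ-y+\nu\Delta\theta_a$ and $\omega=-\rho\Delta u_a$. By (b), $\gamma\rho\|e\|\le1$ and $\rho^2q_a\le1$. Lemma A.2(1) therefore gives
$$\mathcal B_a^+-\mathcal B_a\le\gamma\langle\omega,e\rangle+\tfrac32\gamma^2\|e\|^2.$$
Moving from $y$ to $y-\gamma v$ changes the energy by
$$\gamma\langle v,z\rangle-\gamma\nu\langle v,\Delta\theta_a\rangle+\tfrac12\gamma^2\|v\|^2.$$
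Bound $\nu|\langle v,\Delta\theta_a\rangle|$ by $\frac1{16}\|v\|^2+4\nu^2\|\Delta\theta_a\|^2$, add the two displays, and apply (a). Since $\gamma=1/24$, the total change is at most
$$\gamma\langle\omega,z\rangle+4\gamma\nu^2\|\Delta\theta_a\|^2-\tfrac\gamma{16}\|e\|^2+\eta^2.$$
Put $\sigma_a=\langle\Delta u_a,\Delta\theta_a\rangle$. Then $\sigma_a\ge\max\{\mathcal B_a,\lambda^{-2}\|\Delta\theta_a\|^2\}$ and
$$\langle\omega,z\rangle=\rho\langle\Delta u_a,y-x^\circ\rangle-\rho\nu\sigma_a.$$
By (b) and $\lambda^3\le\kappa$, we have $8\nu\lambda^2s_a\le1$. Hence $4\nu^2\|\Delta\theta_a\|^2\le\frac12\rho\nu\sigma_a$.

Index $a$ has probability $\tau/(\gamma\rho)$. In expectation, the inner products with $y-x^\circ$ thus cancel those in (B.3). With $\mathcal D=\|x-x^\circ\|^2+\frac\nu\mu\sum_a\mathcal B_a$, and with $e=0$ for $a=0$, we obtain
$$\mathbb E[\mathcal E^+]\le\mathcal E-\frac{\tau\mu}2\mathcal D-\frac14\tau^2\|d\|^2-\frac\gamma{16}\mathbb E\|e\|^2+\eta^2.\tag{B.4}$$

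**Conclusion.** If $\sum_{a\ge0}s_a\le3S$, then $\tau\mu\ge\alpha$ and we are done. Otherwise, by (c), either index $0$ or the set of indices with $\|e\|\ge2/\lambda$ has probability at least $1/3$. In the first case $\tau\|d\|\ge\gamma/(3\lambda)$. In both cases,
$$\frac14\tau^2\|d\|^2+\frac\gamma{16}\mathbb E\|e\|^2\ge\frac{\gamma^2}{36\lambda^2}\ge\frac\gamma{48\kappa S}=\alpha K\ge\frac\alpha2\mathcal D.$$
Now (B.4) gives (2.5). ∎

### B.3 Proof of Theorem 2.3

Normalize $R=M=1$. Take $\lambda=\min\{\kappa^{1/3},\sqrt n\}$, $K=32\Lambda$ and $\nu=\mu$. Put
$$\zeta=(64nK^2\lambda\kappa)^{-1},\qquad N=\lceil4\alpha^{-1}\log(K/\zeta^2)\rceil.$$
A run consists of $N$ iterations. Let $T$ be the first $k$ with $\mathcal E_k>K$.

**Contraction.** Put $\mathcal D'=\|x'-x^\circ\|^2+\sum_a\mathcal B_a$. Whether or not step 1 averages, $\mathcal E\le\frac32\mathcal D'+\|x-w\|^2$. Step 1 lowers the expected energy by at least $\frac\alpha4\|x-w\|^2$. Together with Lemma 2.2, this gives
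$$\mathbb E[\mathcal E_{k+1}\mid\text{past}]\le(1-\alpha/4)\,\mathcal E_k\qquad\text{on }\{k<T\}.$$
By (B.1), $\mathbb P(T\le N)\le1/16$ and $\mathbb E[\mathcal E_N\mathbf 1_{T\ge N}]\le\zeta^2/16$. So, with probability at least $7/8$, we have $T>N$ and $\mathcal E_N\le\zeta^2$.

**Output.** At the end of the run, put $p_a=x-\mu\theta_a$, $y_a=J_{A_a}(p_a+u_a)$ and $v_a=p_a+u_a-y_a$. Then $v_a\in A_a(y_a)$.

Suppose $\mathcal E_N\le\zeta^2$. Then $\|p_a-p_a^\circ\|\le2\sqrt2\,\zeta$ and $\|\Delta u_a\|\le3K\|\Delta\theta_a\|\le3\sqrt2\,K\lambda\zeta$. By nonexpansiveness, $y_a$ and $v_a$ lie within $\zeta'=8K\lambda\zeta$ of $p_a^\circ$ and $u_a^\circ$.

Since $\langle u_a^\circ,\theta_a^\circ\rangle\ge0$, the bounds (B.1) show that the pairs $(p_a^\circ,u_a^\circ)$ have residual at most
$$\mu\Lambda+4\mu\Lambda+2\mu^2\Lambda^2\le1/(2\kappa).$$
Moving each vector by at most $\zeta'$ adds at most $n\zeta'+2\zeta'+n(1+2K)\zeta'\le4nK\zeta'=1/(2\kappa)$. Thus $\operatorname{Res}\le1/\kappa$.

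**Cost.** Each forced averaging lowers the energy by at least $1/(4\lambda^2)$. Before time $T$ there are therefore at most $8\lambda^2\Lambda$ of them in expectation. The other averagings number at most $\alpha N$ in expectation. The expected cost up to time $\min\{T,N\}$, including the output, is at most
$$C=2N+n(2+8\lambda^2\Lambda+\alpha N)=O\big((n\kappa^{2/3}+\sqrt n\,\kappa)\log^3(n\kappa)\big).$$
Abandon a run once it exceeds $8C$ evaluations. It still succeeds with probability at least $3/4$. Since the residual is computable, we repeat independent runs until one succeeds. ∎

### B.4 Proof of Theorem 2.4

Put $\beta=\varepsilon_2/(2B)$, $V=\beta F_1+F_2$, $G=\beta g_1+g_2$ and $L=\beta L_1+L_2$. It suffices to find $\bar x\in\mathcal K$ with
$$\beta H_1(\bar x,y)+H_2(\bar x,y)\le LD^2/\kappa_P\qquad\forall y\in\mathcal K.\tag{B.5}$$
Indeed, the right side is at most $\beta\varepsilon_1$. For $y\in\mathcal S_2$ we have $H_2(\bar x,y)\ge0$, so $\Theta_{\rm Opt}(\bar x)\le\varepsilon_1$. Also $\Theta_{\rm Feas}(\bar x)\le\beta(\varepsilon_1+B)\le\varepsilon_2$.

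Let $A_1=\partial G+V(0)$, and let $A_2,\dots,A_{2n+1}$ be the operators $\beta(F_1^a-F_1^a(0))$ and $F_2^a-F_2^a(0)$. Their sum $V+\partial G$ has a zero, because $\mathcal K$ is bounded. By (M), condition (2.1) holds with $R=D$ and $M=2LD$.

Apply Theorem 2.3 with $\kappa=2\kappa_P$, and put $\bar x=y_1\in\mathcal K$. For $y\in\mathcal K$, convexity of $G$ and monotonicity of the $A_a$ give
$$\begin{aligned}\beta H_1(\bar x,y)+H_2(\bar x,y)&\le\langle v_1,y_1-y\rangle+\sum_{a\ge2}\langle A_a(y),y_1-y\rangle\\&\le\sum_{a\ge1}\langle v_a,y_a-y\rangle+\sum_{a\ge2}\langle A_a(y),y_1-y_a\rangle.\end{aligned}$$
Write $y_a-y=(y_a-y_1)+(y_1-y)$ and use (M). The last line is then at most $\operatorname{Res}\le LD^2/\kappa_P$. ∎

## Appendix C. Proofs of Section 3

### C.1 Proof of Lemma 3.1

By translation and scaling, assume $y=0$, $r=1$ and $V^a(0)=0$. Let $z_a$ attain the maximum, and put $b_a=V^a(z_a)$. Choose $h_a$ with $\|h_a\|=2$ and $\langle b_a,h_a\rangle=2\|b_a\|$. For any $\xi$, monotonicity gives
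$$\langle V^a(\xi+h_a)-b_a,\ \xi+h_a-z_a\rangle\ge0,\qquad\langle V^a(2\xi)-V^a(\xi+h_a),\ \xi-h_a\rangle\ge0.$$
Adding them cancels $\langle V^a(\xi+h_a),\xi\rangle$ and yields
$$\|b_a\|+\langle b_a,\xi\rangle\le5\|V^a(\xi+h_a)\|+(\|\xi\|+2)\|V^a(2\xi)\|.\tag{C.1}$$

Let $\sigma_1,\dots,\sigma_k$ be independent. Each takes the values $1$ and $-1$ with probability $\pi=k^{-1/3}/4$ apiece, and is $0$ otherwise. Put $\Xi=\sum_a\sigma_ah_a$, so that $\mathbb E\|\Xi\|^2=2k^{2/3}$.

Apply (C.1) to $\xi=\Xi-\sigma_ah_a$, which has mean zero and is independent of $\sigma_a$. We have $\xi+h_a=\Xi$ on $\{\sigma_a=1\}$. We have $\xi=\Xi$ on $\{\sigma_a=0\}$, an event of probability at least $1/2$. Therefore
$$\|b_a\|\le\frac5\pi\,\mathbb E\|V^a(\Xi)\|+2\,\mathbb E\big[(\|\Xi\|+2)\|V^a(2\Xi)\|\big].$$
All summands are now evaluated at the same points. Summing over $a$ gives
$$\sum_a\|b_a\|\le\frac5\pi\,\mathbb E\|\Xi\|+4\,\mathbb E\|\Xi\|^2+8\,\mathbb E\|\Xi\|\le48k^{2/3}.\qquad∎$$

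### C.2 Proof of Lemma 3.2

**Energy.** It suffices to verify (a)–(c) of Section B.2. Index $1$ is treated as before, so let $a\ge2$. Averaging $\langle W(z_t)-W(z),z_t-z\rangle\ge0$ over $t$ and using (3.2) gives (a).

By (B.2), $s_a\le2\sqrt K$. Apply (a) at $z=w-y$, where $\|z\|\le2s_a$ and $\|\omega\|\le\rho s_a^2=s_a$. Since $\eta\le s_a$,
$$\tfrac18(\|e\|^2+\|v\|^2)\le2s_a\|v\|+s_a\|e\|+3s_a^2.$$
As $2s_a\|v\|\le\frac18\|v\|^2+8s_a^2$, this forces $\|e\|\le15s_a$, which proves (b).

Finally, the total weight in (c) is at most $\big(n(\sum_aq_a+\|w\|)\big)^{1/2}\le S$, by (3.1) and (B.2).

**Length of the routine.** By (B.2), $\eta+\|W(0)\|\le\bar r\triangleq5\lambda K$. Define
$$\ell_a=\sup_{\|z\|\le\bar r}\frac{\|A_a(y+z)-A_a(y)\|}{\max\{\|z\|,\eta\}}.$$
We claim that (3.2) holds once $m\ge\max\{2,(1+\rho\ell_a)^2\}$.

Put $b_t=W(z_t)+z_t$. As long as $\|z_t\|\le\bar r$,
$$\langle b_t-b_1,z_t\rangle\ge\|z_t\|^2,\qquad\|b_t-b_1\|^2\le m\max\{\|z_t\|,\eta\}^2.$$
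Hence $\|z_t-(b_t-b_1)/m\|\le\max\{\|z_t\|,\eta\}$. By induction, $\|z_t\|\le\eta+(t-1)\|W(0)\|/m\le\bar r$.

Write $\operatorname{av}$ for the average over $t\le m$. Telescoping $\|z_{t+1}\|^2-\|z_t\|^2$, with $z_{m+1}=-(v+e)$, gives
$$\operatorname{av}\langle W(z_t),z_t\rangle=-\operatorname{av}\|z_t\|^2-\tfrac12\|v+e\|^2+\tfrac1{2m}\operatorname{av}\|b_t\|^2.$$
Moreover,
$$\operatorname{av}\|b_t\|^2\le\|v+e\|^2+\operatorname{av}\|b_t-b_1\|^2\le\|v+e\|^2+m\big(\operatorname{av}\|z_t\|^2+\eta^2\big).$$
So $\operatorname{av}\langle W(z_t),z_t\rangle\le-\frac12\|e\|^2-\frac14\|v+e\|^2+\eta^2$. Since $\|v\|^2\le2\|v+e\|^2+2\|e\|^2$, the claim follows. The routine thus makes $O(1+\rho^2\ell_a^2)$ evaluations.

**Expected cost.** Index $a$ has probability at most $\lambda s_a/n$, and $\rho=1/s_a\le\lambda$. The expected cost is therefore $O\big(1+\frac{\lambda^2}n\sum_a\ell_a^2\big)$.

Let $\omega_a(r)=r^{-1}\max_{\|z\|\le r}\|A_a(y+z)-A_a(y)\|$. Applying Lemma 3.1 to the $k$ largest of these numbers shows that the $k$-th largest is at most $48k^{-1/3}$. Hence $\sum_a\omega_a(r)^2=O(n^{1/3})$.

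We have $\ell_a\le2\max_j\omega_a(2^j\eta)$, where $0\le j\le\lceil\log_2(\bar r/\eta)\rceil$. Thus $\sum_a\ell_a^2=O(n^{1/3}\log(\bar r/\eta))$, and $\lambda\le n^{1/3}$ finishes the proof. ∎

### C.3 Proof of Theorem 3.3

Keep $\beta,V,G,L$ from Section B.4. Let $V^a$, $2\le a\le2n+1$, list the summands $\beta F_1^b$ and $F_2^b$. Use the parameters of Section 2.2 for $2n+1$ operators, with
$$\kappa=\kappa_P,\quad\lambda=\min\{\kappa,n\}^{1/3},\quad J=\lceil\log_2(18\kappa)\rceil,\quad K=32J\Lambda,\quad N=\lceil8K/\alpha\rceil,\quad\eta^2=1/N.$$
Let $x_\mu\in\mathcal K$ be the zero of $V+\partial G+3L\mu I$.

**One stage.** Suppose we know $x_c$ and $R$ with $\|x_c-x_\mu\|\le R$. Define
$$A_1(x)=\frac{\partial G(x_c+Rx)+V(x_c)+3L\mu x_c}{3LR},\qquad A_a(x)=\frac{V^a(x_c+Rx)-V^a(x_c)}{3LR}\quad(a\ge2).$$
Then (3.1) holds, and $x^\circ=(x_\mu-x_c)/R$ solves $0\in\mu x+\sum_aA_a(x)$. Its multipliers satisfy $\sum_a\|u_a^\circ\|\le\frac23+\mu\le1$. By Lemma A.2(2), they define a reference point with $\nu=0$.

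Run Algorithm 2 for $N$ iterations. By Lemma 3.2, the process
$$Z_k=\mathcal E_k+\frac\alpha2\sum_{j<k}\|x_j'-x^\circ\|^2+(N-k)\eta^2,$$
stopped when it first exceeds $K$, is a nonnegative supermartingale with $Z_0\le3\Lambda$. With probability at least $1-3/(32J)$ it never exceeds $K$. On that event, the average of the $x_j'$ lies within $(2K/(\alpha N))^{1/2}\le\frac12$ of $x^\circ$. Undoing the scaling gives a new center within $R/2$ of $x_\mu$.

Count the averagings as in Section B.3 and use Lemma 3.2. The expected cost until stopping is
$$\tilde O(N+n\lambda^2)=\tilde O(n\kappa^{2/3}+n^{2/3}\kappa).$$
Abandon the stage when its cost exceeds $8J$ times this bound. It then fails with probability at most $1/(4J)$.

**Output.** Perform $J$ stages, starting from $x_c=0$ and $R=D$ and halving $R$ each time. With probability at least $3/4$, the last center $\hat x$ lies within $r=D/(18\kappa)$ of $x_\mu$. Put
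$$\bar x=\operatorname{prox}_{G/L}\big(\hat x-V(\hat x)/L-3\mu\hat x\big),\qquad\xi=L(\hat x-\bar x)+V(\bar x)-V(\hat x)-3L\mu\hat x.$$
Then $\xi\in V(\bar x)+\partial G(\bar x)$. The map $\hat x\mapsto\bar x$ is $3$-Lipschitz and fixes $x_\mu$. On success we therefore have $\|\bar x-\hat x\|\le4r$, and
$$\|\xi\|\le8Lr+3L\mu(D+r)\le LD/\kappa.$$
The inequality $\|\xi\|\le LD/\kappa$ can be tested, and it implies (B.5) by monotonicity and convexity. We repeat the whole procedure until the test is passed. ∎

## Appendix D. Proof of Theorem 4.1

Notation in this appendix is local.

### D.1 A monotone chain

For an integer $N\ge1$, to be chosen later, put
$$\sigma=800\varepsilon_1,\quad E=32\sigma\varepsilon_2,\quad h=\frac1{4\sigma},\quad\delta=\frac1{8\sqrt{N+1}},\quad\vartheta=\frac1{8N},\quad b_j=1+(N+1-j)\vartheta.$$
Then $1/E$ has the order of $\kappa_P$, and $h\ge2$ if $c$ is small. Let
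$$\psi(s)=\operatorname{sign}(s)\min\{(|s|-\vartheta)_+,h\},$$
and let $\chi$ be the projection onto $[-h,h]$.

On $\mathbb R^{N+3}$, with coordinates $(t_0,\dots,t_N,q,p)$ and unit vectors $e_0,\dots,e_N,e_q,e_p$, define
$$\begin{aligned}\Phi_j&=\psi(t_{j-1})e_{j-1}-\psi\big(2\psi(t_{j-1})-t_j\big)e_j\qquad(1\le j\le N),\\ \Phi_0&=-b_0e_0+\big[\psi(t_N)e_N-\min\{1,\psi(2\psi(t_N)-q)\}e_q\big]+\big[\psi(q)e_q+\chi(2\psi(q)+p-2)e_p\big].\end{aligned}$$
Put $\Phi=\sum_{j=0}^N\Phi_j$. We call $\Phi_1,\dots,\Phi_N$ the links.

Up to the sign of a coordinate, each link and each bracket has the form $(s,t)\mapsto(P,-Q)$. Here $P=\psi(s)$ and $Q=f(2P-t)$, with $f$ nondecreasing and $1$-Lipschitz. Such a map is $3$-Lipschitz. Its increments satisfy $\Delta P\,\Delta s\ge(\Delta P)^2$ and $\Delta Q\,(2\Delta P-\Delta t)\ge(\Delta Q)^2$. Adding these gives
$$\Delta P\,\Delta s-\Delta Q\,\Delta t\ge(\Delta P-\Delta Q)^2\ge0.$$
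So every $\Phi_j$ is monotone.

Let $t_j^*=b_j+\vartheta\le2$. Substitution gives
$$\Phi(t^*,\,1+\vartheta,\,0)=0,\qquad\Phi(t^*,\,1-h-\vartheta,\,h)=-h(e_q+e_p).\tag{D.1}$$

### D.2 The random instance

Let $\mathcal X=\mathbb R\times(\mathbb R^m)^{N+1}\times\mathbb R$, with first coordinate $x_{\rm in}$ and last coordinate $x_{\rm out}$. Draw $\iota_1,\dots,\iota_{N+1}\in\{1,\dots,m\}$ and $\pi_1,\dots,\pi_N\in\{1,\dots,n\}$ independently and uniformly. Define the linear map $Ux=(t,q,p)$ by
$$t_0=x_{\rm in}/\delta,\qquad t_j=x_{j,\iota_j}/\delta,\qquad q=x_{N+1,\iota_{N+1}}/\sigma,\qquad p=x_{\rm out}/\sigma.$$
Give link $j$ to summand $\pi_j$:
$$\tilde F^a=E\,U^\top\Big(\frac1n\Phi_0+\sum_{j:\pi_j=a}\Phi_j\Big)\circ U.$$
These maps, and the variants used below, are bounded by a number $\Gamma$ that does not depend on $m$. To make distant queries useless, put $r=1+12n\Gamma$ and
$$F_2^a(x)=\zeta(x)\tilde F^a(x)+\frac{2\Gamma}r\big(x-\Pi_r(x)\big),\qquad\zeta(x)=\min\{1,(3-\|x\|/r)_+\},$$
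where $\Pi_r$ projects onto the ball of radius $r$.

The cutoff contributes a term of norm at most $\Gamma/r$ to the Jacobian, and only where $\|x\|\ge2r$. There the Jacobian of $I-\Pi_r$ is at least $\frac12I$. The Lipschitz map $F_2^a$ thus has a positive semidefinite symmetrized Jacobian almost everywhere, so it is monotone.

Let $\mathcal K=\{x:\|x\|\le\frac12,\ x_{\rm out}\ge0\}$, let $g_2$ be its indicator, and let $g_1=0$. Let $F_1$ be the gradient of $x\mapsto x_{\rm out}$, and put $F_1^a=F_1/n$. Assumptions 1 and 2 hold with $D=B=1$.

**Moments.** Each coordinate occurs in at most two links, so
$$\sum_a\Big\|\sum_{j:\pi_j=a}\Delta\Phi_j\Big\|^2\le36\|\Delta t\|^2.$$
At most $\min\{n,N\}$ summands hold a link. Hence (L) holds for $F_2$ with constant
$$6E(\sigma^{-2}+\delta^{-2})+6E\delta^{-2}\sqrt{\min\{n,N\}}+3n\Gamma/r.\tag{D.2}$$
This is at most $1$ if $EN\sqrt{\min\{n,N\}}\le c_1\triangleq1/4000$. For case 1 we take
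$$N=\big\lfloor\max\{(c_1/E)^{2/3},\ c_1/(E\sqrt n)\}\big\rfloor.$$
With $\sqrt n$ in place of $\sqrt{\min\{n,N\}}$, expression (D.2) also bounds the mean-square constant in case 2. There we take $N=\lfloor c_1/(E\sqrt n)\rfloor$. In both cases $N\ge1$ if $c$ is small. It remains to show that $\Omega(nN)$ calls are needed.

**Gaps.** On $\mathcal K$ we have $F_2=EU^\top\Phi\circ U$. The two points in (D.1) have preimages in $\mathcal K$, of norm at most $\sqrt3/4$. The first lies in $\mathcal S_2$, and the second serves as a test point for the feasibility gap. For $x\in\mathcal K$ this gives
$$\Theta_{\rm Opt}(x)=\sigma p\ge0,\qquad\Theta_{\rm Feas}(x)\ge8\varepsilon_2(1-\vartheta-q-p)_+.$$
Distinguishing $p>\frac14$ from $p\le\frac14$, we obtain
$$|q|\le\vartheta\quad\Longrightarrow\quad\Theta_{\rm Opt}(x)/\varepsilon_1+\Theta_{\rm Feas}(x)/\varepsilon_2\ge4.\tag{D.3}$$

### D.3 Finding the links

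For $1\le k\le N$, call $x$ *$k$-blind* if $\|x\|\ge3r$, or if $|t_k|,\dots,|t_N|,|q|\le\vartheta/2$. Define $F^{a,k}$ like $F_2^a$, but delete the links $j\ge k$ and the first bracket of $\Phi_0$, and replace $\psi(q)$ by $0$. This operator is continuous and monotone, and it depends only on $(\iota_j,\pi_j)_{j<k}$. Moreover,
$$F_2^a(x)=F^{a,k}(x)\qquad\text{if }a\ne\pi_k\text{ and }x\text{ is }k\text{-blind}.\tag{D.4}$$

Calls to $F_1^a$ and proximal calls reveal nothing. Simulate the first $T=\lfloor nN/100\rfloor$ calls with a counter that starts at $k=1$. On a call to $F_2^a$, compare $a$ with $\pi_k$, and keep increasing $k$ while they agree. If $k$ passes $N$, stop. Otherwise, answer with the value or the resolvent of $F^{a,k}$.

**The counter rarely passes $N$.** Until the first match, the indices compared with $\pi_k$ do not depend on $\pi_k$. So stage $k$ is completed within $s$ comparisons with probability at most $s/n$. There are at most $T+N$ comparisons in total. If all stages are completed, at least half of them use at most $2(T+N)/N$ comparisons. By Markov's inequality, this has probability at most $4(T+N)/(nN)\le0.08$.

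**The simulation is almost always faithful.** Consider a value query, a returned resolvent point, or the final output of the simulation. Given the history, the indices $\iota_j$ with $j\ge k$ are still uniform. A point of norm below $3r$ has at most $(6r/(\vartheta\min\{\delta,\sigma\}))^2$ coordinates larger than $\frac\vartheta2\min\{\delta,\sigma\}$ in modulus. This number does not depend on $m$.

For large $m$, with probability at least $0.99$, each of these points is therefore $k$-blind for the current $k$. By (D.4) and uniqueness of resolvents, all simulated answers are then the true ones.

**Conclusion.** Suppose the expected number of calls is at most $T/10$ on every instance. Then the algorithm stops within $T$ calls with probability at least $0.9$. Altogether, its output satisfies $|q|\le\vartheta$ with probability at least $0.8$. By (D.3) and the nonnegativity of both gaps,
$$\mathbb E\big[\Theta_{\rm Opt}/\varepsilon_1+\Theta_{\rm Feas}/\varepsilon_2\big]\ge3.2>2.$$
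This contradiction proves cases 1 and 2.

### D.4 Summands that are not monotone

For case 3, we keep a link private only where the later coordinates are small. Put $M_j=\max_{j\le i\le N}(|t_i|-\vartheta/2)_+$. Obtain $\Psi_j$ from $\Phi_j$ by applying $s\mapsto\operatorname{sign}(s)(|s|-5M_j)_+$ to each coordinate. Replace $\tilde F^a$ by
$$E\,U^\top\Big(\frac1n\Big(\Phi-\sum_{j=1}^N\Psi_j\Big)+\sum_{j:\pi_j=a}\Psi_j\Big)\circ U.$$
The sum $F_2$ is unchanged, so it is monotone and (D.3) still holds.

At a $k$-blind point of norm below $3r$, we have $\Psi_k=\Phi_k$, and $\Psi_j=\Phi_j=0$ for $j>k$. The numbers $M_j$ then involve only coordinates $t_i$ with $i<k$. So (D.4) holds for a map $F^{a,k}$ that depends only on $(\iota_j,\pi_j)_{j<k}$. Section D.3 therefore applies to value calls.

It remains to check (L). If $\Psi_j\ne0$, then
$$5M_j<\|\Phi_j\|_\infty\le\min\{h,\ 2|\psi(t_{j-1})|+M_j\}.$$
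Hence $M_j<h$ and $M_{j-1}+\vartheta/2>2(M_j+\vartheta/2)$. Since $M_j$ is nonincreasing in $j$, at most $O(\log(h/\vartheta))$ of the $\Psi_j$ are nonzero at any point.

Each $\Psi_j$ is $11$-Lipschitz. Along a segment, its derivative vanishes almost everywhere on its zero set. Integrating along the segment gives
$$\sum_j\|\Delta\Psi_j\|\le O(\log(h/\vartheta))\,\|\Delta t\|.$$
For $N\le\kappa_P$, condition (L) thus holds with constant $\frac12+O(EN\log\kappa_P)$. We may take $N$ of order $\kappa_P/\log\kappa_P$, and the bound $\Omega(nN)$ proves case 3. ∎
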